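\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\xx}{\mathsf{x}}
\newcommand{\ff}{\mathsf{f}}
\allowdisplaybreaks

\title{The price of safe exploration for softmax policy gradient\\ in constrained Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted constrained Markov decision processes (CMDPs) in which every policy used during learning must be feasible. Ni and Kamgarpour showed that a log barrier policy gradient method, LB-SGD, meets this requirement with $\tilde\OO(\eps^{-6})$ samples under relaxed Fisher non-degeneracy. They asked for an extension to general policy classes and for lower bounds. We prove that no polynomial extension to tabular softmax policies exists, and that safety itself is the cause. Our lower bounds hold for every method that takes bounded steps along nonnegative combinations of the reward and constraint gradients, even if the coefficients are chosen with full knowledge of the model. With one decision state, $K\ge4$ actions and one constraint, every such method needs $\Omega(\eps^{-(K-1)})$ iterations if it is safe. On the same instance, ignoring the constraint gives a feasible $\eps$-optimal policy in $\OO(1/\eps)$ iterations. For large $K$ both the exponent and the base are tight, and a log barrier method attains them. With $H+\OO(1)$ states, the separation grows to polynomial versus $\exp(K^{\Omega(H)})$ at constant accuracy.
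\end{abstract}

\section{Introduction}
A constrained Markov decision process (CMDP) asks for a policy of maximal expected return among those whose expected utility is nonnegative \cite{altman}. Learning algorithms respect the constraint in one of three senses. Some satisfy it on average over the iterates \cite{bai}, and some at the last iterate \cite{ding,lu}. The strongest requirement, \emph{safe exploration}, is that every iterate be feasible. In tabular problems, model-based algorithms achieve it at polynomial cost \cite{liu}.

For policy gradient (PG) methods, the usual route to safe exploration is a log barrier \cite{ipo,usmanova}; see \cite{levy} for a primal-dual alternative in black-box optimization. Ni and Kamgarpour \cite{ni} proved that the LB-SGD algorithm of \cite{usmanova} is safe and globally near-optimal after $\tilde\OO(\eps^{-2})$ iterations and $\tilde\OO(\eps^{-6})$ samples. This exceeds the bound of \cite{bai} for averaged feasibility by a factor $\eps^{-2}$. Their proof needs a lower bound $\mu_F$ on the nonzero eigenvalues of the Fisher matrix, a kind of condition that is now known to be very restrictive \cite{beyond}. They note that softmax policies, which they use in their experiments, violate it near determinism. They leave open whether the guarantee extends to general policy classes, what lower bounds hold, and whether the extra cost comes from their algorithm or from safety.

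Published lower bounds do not answer these questions. The statistical bounds for CMDPs in \cite{vaswani,stradi,zuo} are polynomial in the accuracy and the inverse safety margins. For unconstrained softmax PG, a bad initialization causes long plateaus \cite{escape}, but from the uniform policy a $K$-armed bandit is solved in $5K^2/\eps$ iterations \cite{mei}. The closest work is that of Li, Wei, Chi and Chen \cite{li}. They construct unconstrained MDPs with $|\mathcal S|\gtrsim(1-\gamma)^{-6}$ states on which softmax PG with a constant stepsize needs $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations. That result concerns one trajectory on a problem that is already slow without constraints, so it does not measure the cost of safety.

We construct CMDPs that plain PG solves quickly, and on which \emph{every} safe way of weighting the reward and constraint gradients is slow. Table~\ref{tab} summarizes the results.

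\begin{table}[ht]
\centering\small
\caption{Iterations to reach an $\eps$-optimal policy with softmax parameterization, $K$ actions and one constraint. The two middle columns refer to the same instance, and $q<1$ is arbitrary. The last column holds for all instances.}
\label{tab}
\begin{tabular}{llll}
\toprule
Setting & Unconstrained PG & Any safe multiplier method & Log barrier\\
\midrule
Bandit, fixed $K\ge4$ & $\OO(1/\eps)$ & $\Omega(\eps^{-(K-1)})$ & $\OO(\eps^{-(K-1)})$ if $K\ge26$\\
Bandit, fixed $\eps$, large $K$ & $\OO(K^2)$ & $(q/\eps)^{K-1}$ & $\OO(\eps^{-(K-1)})$\\
$H+\OO(1)$ states, constant $\eps$ & $\mathrm{poly}(K,H)$ & $\exp((K/21)^{H+1})$ & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We separate safe exploration from both averaged and last-iterate feasibility by a factor exponential in $K$, for all multiplier methods (Theorem~\ref{thm:lower}). The instances satisfy every assumption of \cite{ni} except relaxed Fisher non-degeneracy. The lower bound also holds for LB-SGD with sampled gradients (Theorem~\ref{thm:sgd}).
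\item We prove a matching upper bound for a log barrier method, assuming only a strictly feasible uniform policy (Theorem~\ref{thm:upper}). This determines the worst-case complexity of safe multiplier methods for bandits with one constraint and many actions (Corollary~\ref{cor}).
\item With several states, we prove a doubly exponential separation (Theorem~\ref{thm:chain}).
\end{itemize}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. For a sequence $(x_t)$, we set $\dot x_t:=x_{t+1}-x_t$.

\section{Problem formulation}
We consider a finite CMDP with discount factor $\gamma\in(0,1)$, initial distribution $\rho$, reward $r_0(s,a)\in[0,1]$ and utility $r_1(s,a)\in[-1,1]$. Let $V_i^\pi=\E_\pi\sum_{t\ge0}\gamma^tr_i(s_t,a_t)$ with $s_0\sim\rho$. The problem is
\[
V^*:=\max_\pi V_0^\pi\quad\text{s.t.}\quad V_1^\pi\ge0 .
\]
We use softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and write $V_i^\theta$ for their values. We set $\gap(\theta):=V^*-V_0^\theta$. With $A_i^\theta$ the advantage function and $d^\theta(s)=\sum_t\gamma^t\mathbb P(s_t=s)$, the gradient is \cite[Lemma~1]{mei}
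\begin{equation}\label{eq:pg}
\partial V_i^\theta/\partial\theta(s,a)=d^\theta(s)\,\pi_\theta(a|s)\,A_i^\theta(s,a).
\end{equation}

All our CMDPs have an absorbing terminal state with one action and zero payoffs. Every other state has $K$ actions. A \emph{bandit} has one such state, from which every action terminates, so that $V_i^\pi=\langle\pi,r_i\rangle$. Learning starts at the uniform policy $\theta_0=0$, and we call $V_1^{\theta_0}$ the \emph{margin}.

\begin{definition}
A sequence $(\theta_t)$ is \emph{safe up to time $T$} if $V_1^{\theta_t}\ge0$ for all $t\le T$.
\end{definition}

We use three results of Mei et al.\ \cite[Lemmas 2 and 7, Theorem 3]{mei} for rewards in $[0,1]$. The value is $\frac52$-smooth in $\theta$ for a bandit, and $8(1-\gamma)^{-3}$-smooth in general. In a bandit, gradient ascent from $\theta_0=0$ with stepsize $2/5$ is within $5K^2/(t+1)$ of the best reward after $t$ steps.

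\section{Multiplier policy gradient methods}
\subsection{The class of algorithms}
\begin{definition}
A \emph{multiplier method} is any sequence with $\theta_0=0$ and
\[
\theta_{t+1}=\theta_t+\alpha_t\nabla V_0^{\theta_t}+\beta_t\nabla V_1^{\theta_t},\qquad \alpha_t,\beta_t\ge0,\qquad h_t:=\alpha_t+\beta_t\le1 .
\]
\end{definition}
The multipliers may depend on the whole CMDP. The class contains the Euclidean-gradient versions of barrier, penalty, switching, primal-dual and augmented Lagrangian methods, at the stepsizes that global smoothness allows. \emph{Unconstrained PG} is the case $\beta_t=0$.

LB-SGD ascends $B_\eta^\theta=V_0^\theta+\eta\log V_1^\theta$. It forms estimates from $n$ trajectories and moves along $\hat\nabla B=\hat\nabla V_0+\eta\hat\nabla V_1/\hat V_1$ with stepsize
\begin{equation}\label{eq:lb}
\gamma_t=\min\Bigl\{\Bigl(M+\frac{10M\eta}{\underline a}+\frac{8\eta\bar b^2}{\underline a^2}\Bigr)^{-1},\ \frac{\underline a}{(\sqrt{M\underline a}+2\bar b)\,\|\hat\nabla B\|}\Bigr\}.
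\end{equation}
Here $M\ge1$ is a smoothness bound, $\underline a=\hat V_1-\varpi_0$, and $\bar b=|\langle\hat\nabla V_1,\hat\nabla B/\|\hat\nabla B\|\rangle|+\varpi_1$, where $\varpi_0,\varpi_1\ge0$ are deterministic confidence widths. We set $\gamma_t=0$ if $\underline a\le0$. The multipliers $\alpha_t=\gamma_t$ and $\beta_t=\gamma_t\eta/\hat V_1$ satisfy $h_t\le1/M$. Hence LB-SGD with exact gradients is a multiplier method.

\subsection{Reciprocal coordinates}
Fix a state and write $\theta_t(a)$ and $\pi_t(a)$ for its logits and probabilities. By \eqref{eq:pg}, the update has the form
\begin{equation}\label{eq:local}
\theta_{t+1}(a)=\theta_t(a)+\pi_t(a)g_t(a),\qquad\langle\pi_t,g_t\rangle=0 .
\end{equation}
In all our instances, $\max g_t-\min g_t\le2h_t$. Define
\[
u_t(a)=e^{-\theta_t(a)},\qquad Z_t=\sum_ae^{\theta_t(a)},\qquad c_t(a)=g_t(a)/Z_t,\qquad G(u,c)=ue^{-c/u}.
\]
Then \eqref{eq:local} reads $u_{t+1}(a)=G(u_t(a),c_t(a))$. We split $u_t=w_t+e_t$, where
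\[
w_t(a)=1-\sum_{j<t}c_j(a),\qquad e_t(a)=\sum_{j<t}\bigl[G(u_j(a),c_j(a))-u_j(a)+c_j(a)\bigr].
\]
For a bandit, we also use the clocks $\tau_t=\sum_{j<t}\alpha_j/Z_j$, $\Lambda_t=\sum_{j<t}\beta_j/Z_j$ and $\phi_t=\tau_t+\Lambda_t$.

\begin{lemma}\label{lem:rec}
The following hold for all $t$ and all actions $a,a'$.
\begin{enumerate}
\item $\pi_t(a)=1/(Z_tu_t(a))$, $\ \prod_bu_t(b)=1$, $\ Z_t\ge K$, and $Z_t\ge\prod_{b\ne a}u_t(b)$.
\item $|\pi_t(a)g_t(a)|\le2h_t\pi_t(a)(1-\pi_t(a))\le h_t/2$, and
$0\le\dot e_t(a)\le|c_t(a)|\,|\pi_t(a)g_t(a)|\le|c_t(a)|/2$.
\item In a bandit, $|c_t(a)|\le2\dot\phi_t$ and
\begin{equation}\label{eq:aff}
w_t(a)-w_t(a')=\tau_t\bigl(r_0(a')-r_0(a)\bigr)+\Lambda_t\bigl(r_1(a')-r_1(a)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:rec}. Conservation of the sum of the logits is standard \cite{agarwal,li}, and so is the idea of reading a reparameterized gradient method as mirror descent \cite{amid}.

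The lemma explains the mechanism. By \eqref{eq:aff}, past constraint gradients are stored in the nondecreasing clock $\Lambda_t$. We arrange that safety forces $\Lambda_t\gtrsim1$ early on. This gives a head start to a \emph{decoy} action, which is very safe and $\eps$-suboptimal. The optimal action catches up only when $\tau_t\approx1/\eps$. By then the other $K-2$ coordinates of $u_t$ are of order $1/\eps$, so each iteration advances the clock by at most $1/Z_t\lesssim\eps^{K-2}$.

\subsection{A log barrier method with two stepsizes}
For a bandit with margin at least $\nu\in(0,1]$ and an accuracy $\eps\in(0,1)$, set $\sigma=\eps^2\nu/(100K)$, $\eta=\sigma^2$, $h=\sigma^4$ and $\lambda_t=\eta/V_1^{\theta_t}$. Our upper bound is for the multiplier method
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t+\frac{h_t}{1+\lambda_t}\nabla B_\eta^{\theta_t},\qquad
h_t=\begin{cases}1&\text{if }V_1^{\theta_t}>\sigma\text{ and }\max_a\pi_t(a)\ge1-h,\\ h&\text{otherwise.}\end{cases}
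\end{equation}
We call the two kinds of steps \emph{long} and \emph{short}.

\section{Technical analysis of safe multiplier methods}
\subsection{Lower bounds for bandits}
\begin{theorem}\label{thm:lower}
There are positive constants $c_K$, $c_q$ and $K_q$, depending only on their subscripts, with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $K\ge4$, $\ 0<\eps\le c_K$, $\ T_\eps=c_K\,\eps^{-(K-1)}$ and $\nu=c_K$; or
\item[(b)] $q\in(0,1)$, $\ K\ge K_q$, $\ 0<\eps<q$, $\ T_\eps=(q/\eps)^{K-1}$ and $\nu=c_q$.
\end{enumerate}
Then there is a bandit with $K$ actions and margin at least $\nu$ such that:
\begin{enumerate}
\item Every multiplier method that is safe up to a time $T\le T_\eps$ has $\gap(\theta_t)>\eps$ for all $t\le T$.
\item Unconstrained PG with stepsize $2/5$ has $\gap(\theta_t)\le5K^2/(t+1)$. It satisfies $V_1^{\theta_t}>0$ and $\sum_{j<t}V_1^{\theta_j}\ge0$ for all $t$ beyond a threshold that is polynomial in $K$ and independent of $\eps$.
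\end{enumerate}
\end{theorem}
The proof is in Appendices~\ref{app:a} and~\ref{app:b}. The bound is a worst-case one, since the instance depends on $\eps$. With four actions it already exceeds the $\tilde\OO(\eps^{-2})$ iterations of \cite{ni}, and with eight it exceeds their $\tilde\OO(\eps^{-6})$ samples. Part (b) allows $\eps=0.99$, so a safe method can miss almost all of the reward for exponentially long. In both instances the constraint is inactive at the optimum.

\begin{remark}
The instances satisfy the other assumptions of \cite{ni}. Tabular softmax has bounded first and second derivatives of $\log\pi_\theta$, and zero transfer error \cite{agarwal}. Slater's condition holds. Also $\underline r:=\min_a|r_1(a)|$ is positive and independent of $\eps$, and \eqref{eq:pg} gives $\|\nabla V_1^\theta\|\ge\underline r/(2\sqrt K)$ whenever $|V_1^\theta|\le\underline r/2$. This is the extended Mangasarian--Fromovitz condition for one constraint.

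It is suggested in \cite{ni} that $\mu_F>0$ be restored by working in a compact parameter set. In case (b), any set containing a safe run that reaches accuracy $\eps$ has $\mu_F=\OO(K(\eps/q)^{K-2})$, as shown in Appendix~\ref{app:b}.
\end{remark}

LB-SGD computes its direction and its stepsize from the same random batch, so it needs a separate argument, given in Appendix~\ref{app:sgd}.

\begin{theorem}\label{thm:sgd}
Take the bandit of Theorem~\ref{thm:lower}(b) and $T=\lfloor(q/\eps)^{K-1}\rfloor$. Run LB-SGD from $\theta_0=0$ with any $\eta\in(0,1]$, $M\ge1$, $\varpi_0,\varpi_1\le\frac12$, and batch size $n\ge C_qK^2\eps^{-4}\ln(KT)$, where $C_q$ depends only on $q$. With probability at least $0.99$, there is no $t\le T$ such that the run is safe up to time $t$ and $\gap(\theta_t)\le\eps$.
\end{theorem}
Up to the logarithm, this threshold on $n$ has the order that \cite[Proposition~4.3]{ni} prescribes for this instance when $\eta=\eps$.

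\subsection{A matching upper bound}
\begin{theorem}\label{thm:upper}
For every bandit with $K\ge3$ actions and margin at least $\nu$, all iterates of \eqref{eq:alg} are strictly feasible. Moreover, $\gap(\theta_t)\le\eps$ for some
\[
t\le900\,\eps^{-(K-1)}+C\,(K/\nu)^7\,\eps^{-K/2-12},
\]
where $C$ is an absolute constant.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Its main observation is that the iterate lies near the central path of the underlying linear program whenever the constraint is nearly active. This limits the head start that the barrier can create. Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the following.

\begin{corollary}\label{cor}
Let $T^*(K,\eps,\nu)$ be the supremum, over bandits with $K$ actions and margin at least $\nu$, of the least time in which a safe multiplier method reaches $\gap\le\eps$.
\begin{enumerate}
\item For fixed $K\ge26$ and $0<\nu\le c_K$, we have $T^*=\Theta(\eps^{-(K-1)})$ as $\eps\to0$.
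\item For fixed $\eps\in(0,1)$, both $\liminf_K(T^*)^{1/K}$ and $\limsup_K(T^*)^{1/K}$ tend to $1/\eps$ as $\nu\to0$.
\end{enumerate}
\end{corollary}

\subsection{A doubly exponential separation}
With several states, the delay created by safety is passed from one state to the next and amplified.

\begin{theorem}\label{thm:chain}
There are absolute constants $c,C>0$ with the following property. For every odd $K\ge C$, every $H\ge1$ and every $\gamma\in[\frac12,1)$, there is a CMDP with at most $H+C$ states, $K$ actions, one constraint and margin at least $c$ such that:
\begin{enumerate}
\item Every multiplier method that is safe up to a time $T\le\exp((K/21)^{H+1})$ has $\gap(\theta_t)\ge c\gamma^H$ for all $t\le T$.
\item Unconstrained PG with stepsize $(1-\gamma)^3/8$ has $\gap(\theta_t)\le CK^2H^5/((1-\gamma)^3t)$. It satisfies $V_1^{\theta_t}\ge c$ whenever $\gap(\theta_t)\le1/10$.
\end{enumerate}
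\end{theorem}
The proof is in Appendix~\ref{app:chain}. For $\gamma=1-1/H$, the accuracy is constant. For $\gamma=\frac12$ and $\eps\asymp2^{-H}$, safety raises the iteration count from $\tilde\OO(K^2/\eps)$ to $\exp(\eps^{-\Omega(\log K)})$.

The idea of a chain in which each delay is a power of an earlier one is due to \cite{li}, as is the use of an action that continues with small probability. Our chain has two further properties. It causes no delay unless the constraint gradient triggers it, and once it is triggered, no choice of multipliers can stop it.

\section{Conclusion}
For softmax policies, the cost of safe exploration is not an artifact of the log barrier or of its analysis. Every multiplier method pays it, and in the worst case over bandits with many actions, the log barrier pays no more than necessary. Our lower bounds concern a class of algorithms and are not information-theoretic. They show that a polynomial guarantee must leave this class, for example through natural gradients, policy regularization, unbounded stepsizes or negative multipliers. We have not optimized the constants, which are very large. Matching upper bounds for fewer than $26$ actions, for several constraints and for several states remain open.

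\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall, 1999.
\bibitem{amid} E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. \emph{NeurIPS}, 2020.
\bibitem{bai} Q. Bai, A. S. Bedi, V. Aggarwal. Achieving zero constraint violation for constrained reinforcement learning via conservative natural policy gradient primal-dual algorithm. \emph{AAAI}, 2023.
\bibitem{beyond} Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
\bibitem{ding} D. Ding, C.-Y. Wei, K. Zhang, A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. \emph{NeurIPS}, 2023.
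\bibitem{li} G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. \emph{COLT}, 2021. arXiv:2102.11270.
\bibitem{liu} T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. \emph{NeurIPS}, 2021.
\bibitem{ipo} Y. Liu, J. Ding, X. Liu. IPO: Interior-point policy optimization under constraints. \emph{AAAI}, 2020.
\bibitem{lu} M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.
\bibitem{escape} J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesv\'ari, D. Schuurmans. Escaping the gravitational pull of softmax. \emph{NeurIPS}, 2020.
\bibitem{mei} J. Mei, C. Xiao, C. Szepesv\'ari, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020. arXiv:2005.06392.
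\bibitem{ni} T. Ni, M. Kamgarpour. A safe exploration approach to constrained Markov decision processes. \emph{AISTATS}, 2025. arXiv:2312.00561.
\bibitem{stradi} F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Learning adversarial MDPs with stochastic hard constraints. arXiv:2403.03672, 2024.
\bibitem{usmanova} I. Usmanova, Y. As, M. Kamgarpour, A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415, 2022.
\bibitem{levy} I. Usmanova, K. Y. Levy. Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349, 2025.
\bibitem{vaswani} S. Vaswani, L. F. Yang, C. Szepesv\'ari. Near-optimal sample complexity bounds for constrained MDPs. \emph{NeurIPS}, 2022.
\bibitem{zuo} Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.
\end{thebibliography}

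\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:rec}}\label{app:rec}
By \eqref{eq:local}, the logits sum to zero. This gives $\prod_bu_t(b)=1$, then $Z_t\ge K$ by the AM--GM inequality, and $Z_t\ge1/u_t(a)=\prod_{b\neq a}u_t(b)$.

Next, $|g_t(a)|=|\sum_b\pi_t(b)(g_t(a)-g_t(b))|\le2h_t(1-\pi_t(a))$. Put $x=c_t(a)/u_t(a)=\pi_t(a)g_t(a)$, so that $|x|\le\frac12$. Then $\dot e_t(a)=u_t(a)(e^{-x}-1+x)\in[0,u_t(a)x^2]$, which is part 2.

In a bandit, $g_t(a)=\alpha_t(r_0(a)-V_0^{\theta_t})+\beta_t(r_1(a)-V_1^{\theta_t})$, which gives part 3. \qed

\medskip
We will often use part 2 in the form
\begin{equation}\label{eq:step}
u-c\ \le\ G(u,c)\ \le\ u-\tfrac12c_++\tfrac32c_-\qquad\text{for }(u,c)=(u_t(a),c_t(a)).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}\label{app:a}
Set $\lambda=10^{-5}K^{-2}$, $\varrho=\lambda/(100K)$, $\nu_0=10^{-4}/K$ and $\Delta=3\eps/\varrho$. For small $c_K$ we have $\Delta\le\frac18$. Consider the payoffs
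\[
\begin{array}{c|cccc}
&\text{optimal }\star&\text{decoy }\dd&\text{hazard }\xx&K-3\text{ fillers}\\\hline
r_0&1&1-\Delta&3/4&0\\
Kr_1&1/2&1&\nu_0-(K-3/2)&1
\end{array}
\]
The instance has reward $\varrho r_0$ and utility $\varrho r_1$. Its margin is $\varrho\nu_0/K^2$, and $\star$ is feasible. Its gap is at least $\varrho\Delta/2>\eps$ whenever $\pi(\star)\le\frac12$.

A multiplier method for this instance is a multiplier method for $(r_0,r_1)$ with $h_t\le\varrho$, and we analyze the latter. By Lemma~\ref{lem:rec}, $e_t(a)\le\frac\varrho2\sum_{j<t}|c_j(a)|\le\varrho\phi_t$ and $|u_t(a)-1|\le3\phi_t$. Assume safety up to time $T$, and consider only times $t\le T$.

\emph{Safety forces a head start.} Let $t_0$ be the first time with $\phi_t\ge10^{-3}/K$, or $\infty$ if there is none. For $t\le t_0$ we have $\phi_t\le2\cdot10^{-3}/K$, so $u_t(\star)\ge\frac12$ and $\pi_t(\star)\le\frac12$. If $t_0$ is finite, then at that time \eqref{eq:aff} gives, for $a\ne\xx$,
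\[
\frac{u(\xx)-u(a)}{u(a)}\le u(\xx)-u(a)+26\phi^2\le\tau\bigl(r_0(a)-\tfrac34\bigr)+2\Lambda+\varrho\phi+26\phi^2 .
\]
We have $\sum_aKr_1(a)=\nu_0$ and $\sum_{a\ne\xx}Kr_1(a)(r_0(a)-\frac34)\le-\frac38$. Therefore
\[
0\le KZu(\xx)V_1=\nu_0+\sum_{a\ne\xx}Kr_1(a)\frac{u(\xx)-u(a)}{u(a)}\le\nu_0-\tfrac38\tau+K(2\Lambda+\varrho\phi+26\phi^2).
\]
Substitute $\tau=\phi-\Lambda$, and use $\nu_0\le\phi/10$ and $K\varrho+26K\phi\le0.06$. This gives $3K\Lambda\ge\phi/5$, so $\Lambda_{t_0}\ge\lambda$.

\emph{The head start is slow to undo.} Let $\bar\tau=\lambda/(4K\Delta)\ge200\varrho$, and suppose $\tau_t\le\bar\tau$. The decoy has maximal utility, so $g_j(\dd)\ge-\alpha_j\Delta$ and $\sum_{j<t}c_j(\dd)_-\le1$. Since $u_t(\dd)>0$, \eqref{eq:step} gives $\sum_{j<t}c_j(\dd)_+\le5$. Thus $e_t(\dd)\le3\varrho$. If $t\ge t_0$, then by \eqref{eq:aff},
\[
u_t(\star)-u_t(\dd)\ge\frac{\lambda}{2K}-\Delta\bar\tau-3\varrho\ge\frac\lambda{8K}.
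\]
So $\tau_t\le\bar\tau$ always implies $\pi_t(\star)\le\frac12$ and $u_t(\star)\ge\lambda/(8K)$.

If moreover $\tau_t\ge\bar\tau/2$, then \eqref{eq:aff} gives $u_t(a)\ge\tau_t/8-3\varrho\ge\bar\tau/32$ for each $a\notin\{\star,\dd\}$. Hence $Z_t\ge\frac{\lambda}{8K}(\bar\tau/32)^{K-2}$. If $\tau_T>\bar\tau$, the steps that start with $\tau_t\in[\bar\tau/2,\bar\tau]$ raise $\tau$ by at least $\bar\tau/2-\varrho\ge\bar\tau/4$ in total, and each raises it by at most $1/Z_t$. Then
\[
T\ge\frac{\bar\tau}4\cdot\frac{\lambda}{8K}\Bigl(\frac{\bar\tau}{32}\Bigr)^{K-2}>c_K\eps^{-(K-1)}
\]
for small $c_K$. This proves part 1.

For part 2, the rate is that of \cite{mei}. It gives $\pi_t(\xx)\le4\gap(\theta_t)/\varrho\le1/(8K)$ for $t\ge t_*:=\lceil160K^3/\varrho\rceil$. From then on, the expected utility in the instance is at least $\varrho/(4K)$. It is always at least $-\varrho$, so its partial sums are nonnegative from time $(4K+1)t_*$ on. \qed

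\subsection{Proof of Theorem~\ref{thm:lower}(b)}\label{app:b}
Fix $\delta\in(0,\frac1{100}]$, $\Delta\in(0,1-\delta]$ and $K\ge500\delta^{-5}$. Put $\kappa=\delta^2/8$, $\xi=\delta^2/100$, $\nu_s=\kappa^2/12$ and $N=\lfloor(K-2)/2\rfloor$. The bandit $\mathcal B(\delta,\Delta)$ is
\[
\begin{array}{c|cccc}
&\text{optimal }\star&\text{decoy }\dd&N\text{ hazards }\xx&K-2-N\text{ fillers }\ff\\\hline
r_0&1&1-\Delta&\delta&0\\
r_1&\kappa&1&-\kappa&\kappa+\kappa^2/4
\end{array}
\]
Its margin is at least $\nu_s$, and $\gap(\theta)\ge\Delta(1-\pi_\theta(\star))$. If $\gap(\theta)\le\frac15$, the hazards have mass at most $\frac14$. Hence
\begin{equation}\label{eq:feas}
\gap(\theta)\le\tfrac15\quad\Longrightarrow\quad V_1^\theta\ge\kappa/2 .
\end{equation}

For later use, we allow small perturbations and small violations. Take any multipliers and any sequence with $\theta_0=0$ and $\sum_a\theta_t(a)=0$. Define $g_t,c_t,w_t,e_t$ and the clocks as before, using the exact gradients at $\theta_t$. Lemma~\ref{lem:rec} and \eqref{eq:step} remain valid. Put $z_t=u_t-w_t-e_t$, so that $\dot z_t(a)=u_{t+1}(a)-G(u_t(a),c_t(a))$.

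We call the run \emph{admissible up to time $T$} if $|z_t(a)|\le\xi$ and $V_1^{\theta_t}\ge-\nu_s$ for all $a$ and all $t\le T$. A safe multiplier method is admissible, with $z_t=0$.

\begin{lemma}\label{lem:force}
If a run is admissible up to time $T$, then for all $t\le T$ and all $a$,
\[
u_t(a)\ge1-(1+\nu_s)\phi_t-\xi,\qquad \Lambda_t\ge\min\{\phi_t-\delta,\ 1-5\delta\}.
\]
In particular, $u_t(a)\ge\delta$ if $\phi_t\le1-3\delta$, and $\Lambda_t\ge1-5\delta$ otherwise.
\end{lemma}
\begin{proof}
The first bound follows from $g_j(a)\le(1+\nu_s)h_j$. The second is immediate while $\tau_t<\delta$. As $\Lambda$ is nondecreasing, it suffices to show $\Lambda_t\ge1-5\delta$ at the first time $t$ with $\tau_t\ge\delta$.

Suppose this fails. Then $\phi_t\le1-4\delta+1/K\le1-3\delta$. So $u_j(a)\ge\delta$ and $\pi_j(a)\le1/(K\delta)$ for all $j\le t$. Lemma~\ref{lem:rec} gives $e_t(a)\le4/(K\delta)\le\xi$ and $u_t(a)\le1+2\phi_t+2\xi\le3$. For every hazard $\xx$ and filler $\ff$, \eqref{eq:aff} gives
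\[
u_t(\ff)-u_t(\xx)\ge\delta^2-3\kappa-3\xi\ge4\kappa,\qquad\text{so}\qquad\pi_t(\xx)\ge(1+\tfrac43\kappa)\,\pi_t(\ff).
\]
Pair each hazard with a different filler. At most three actions remain, of total mass at most $3/(K\delta)$. The hazards therefore have mass at least $0.49$, and
\[
V_1^{\theta_t}\le\frac3{K\delta}-0.49\,\kappa\Bigl(1-\frac{1+\kappa/4}{1+4\kappa/3}\Bigr)\le0.384\,\kappa^2-\frac{\kappa^2}2<-\nu_s .
\]
This contradicts admissibility.
\end{proof}

\begin{lemma}\label{lem:trap}
Let $S=(1-10\delta)(1+1/\Delta)$. If a run is admissible up to a time $T\le((1-32\delta)/\Delta)^{K-1}$, then $\phi_T\le S$, and $u_t(a)\ge\delta$ for all $t\le T$ and all $a\ne\dd$.
\end{lemma}
\begin{proof}
We first prove the bound on $u_t(a)$ by induction over the times $t\le T$ with $\phi_t\le S$.

The decoy has maximal utility, and only $\star$ has a larger reward. Thus $g_j(\dd)\ge-\alpha_j\Delta\pi_j(\star)$. By the induction hypothesis, $\sum_{j<t}c_j(\dd)_-\le\Delta S/(K\delta)\le\xi$. Summing \eqref{eq:step} and using $u_t(\dd)>0$, we get for every $t'\le t$ that
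\begin{equation}\label{eq:var}
\sum_{t'\le j<t}|c_j(\dd)|\le2u_{t'}(\dd)+8\xi .
\end{equation}
Let $t'$ be the first time before $t$ with $u_{t'}(\dd)\le\delta$, or $t$ if there is none. For $j<t'$ we have $|\pi_j(\dd)g_j(\dd)|\le2/(K\delta)$. By \eqref{eq:var} started at time $0$, these steps contribute at most $\frac2{K\delta}(2+8\xi)\le\xi$ to $e_t(\dd)$. By \eqref{eq:var} started at $t'$, the remaining steps contribute at most $\delta+4\xi$. Hence $w_t(\dd)\ge-\delta-6\xi$, and
\[
u_t(a)\ge w_t(a)-w_t(\dd)-2\delta\qquad\text{for all }a.
\]
If $\phi_t\le1-3\delta$, the claim follows from Lemma~\ref{lem:force}. Otherwise $\Lambda_t\ge1-5\delta$, and \eqref{eq:aff} gives
\[
u_t(\star)\ge\Lambda_t(1-\kappa+\Delta)-\phi_t\Delta-2\delta\ge5\delta(1+\Delta)-\kappa-2\delta\ge\delta .
\]
Every hazard or filler $a$ has both payoffs at most $\delta$, so
\begin{equation}\label{eq:bulk}
u_t(a)\ge\tau_t(1-\Delta-\delta)+\Lambda_t(1-\delta)-2\delta\ge\phi_t(1-\Delta-\delta)+\Delta-7\delta .
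\end{equation}
The right side is at least $1-11\delta\ge\delta$. This completes the induction.

Now let $S'=(1-11\delta)(1+1/\Delta)>1$. If $\phi_t\in[S',S]$, the right side of \eqref{eq:bulk} is at least
\[
(1+1/\Delta)(1-\Delta-12\delta)+\Delta-7\delta\ge(1-31\delta)/\Delta .
\]
By Lemma~\ref{lem:rec},
\begin{equation}\label{eq:Z}
Z_t\ge\delta\bigl((1-31\delta)/\Delta\bigr)^{K-2}.
\end{equation}
Suppose $\phi_T>S$. The steps that start with $\phi_t\in[S',S]$ raise $\phi$ by at least $S-S'-1/K\ge\delta/\Delta$ in total, and each raises it by at most $1/Z_t$. So $T\ge\delta^2((1-31\delta)/\Delta)^{K-1}$. Since $\delta^2>(1-\delta)^{K-1}$, this contradicts the bound on $T$.
\end{proof}

To prove the theorem, take $\delta=\min\{\frac1{100},\frac{1-q}{33}\}$ and $\Delta=\eps/(1-\delta)$. Then $\Delta\le1-\delta$ and $q/\eps\le(1-32\delta)/\Delta$. By Lemma~\ref{lem:trap}, every run that is admissible up to a time $T\le T_\eps$ satisfies
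\begin{equation}\label{eq:gap}
\gap(\theta_t)\ge\Delta\bigl(1-1/(K\delta)\bigr)>\eps\qquad\text{for all }t\le T.
\end{equation}
This gives part 1. For part 2, the rate of \cite{mei} and \eqref{eq:feas} give $V_1^{\theta_t}\ge\kappa/2$ for $t\ge25K^2$. Since always $V_1^\theta\ge-\kappa$, the partial sums are nonnegative for $t\ge75K^2$. \qed

\medskip
The proof also shows that a safe run reaching accuracy $\eps$ visits a point with $\phi_t\in[S',S]$. By \eqref{eq:Z}, the trace of the Fisher matrix there is at most
$1-\|\pi_t\|^2\le2(1-\pi_t(\dd))\le2K/(\delta Z_t)\le2K\delta^{-2}(\eps/q)^{K-2}$.

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}
Constants in this proof depend only on $q$. The stopping test of LB-SGD only truncates the run, so we omit it.

Let $\hat\pi_t$ be the empirical action distribution of batch $t$. In a bandit, the estimators of \cite{ni} are $\hat V_i=\langle\hat\pi_t,r_i\rangle$ and $\hat\nabla V_i(a)=\hat\pi_t(a)r_i(a)-\pi_t(a)\hat V_i$. The coordinates of $\hat\nabla V_i$ sum to zero, so the logits do too. Put $\chi_i=\hat\nabla V_i(a)-\nabla V_i^{\theta_t}(a)$. Conditionally on the past,
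\begin{equation}\label{eq:mom}
\E\chi_i=0,\qquad\E\chi_i^2\le\pi_t(a)/n,\qquad\E|\chi_i|\le4\pi_t(a).
\end{equation}
With the realized multipliers, the perturbation of Appendix~\ref{app:b} is
\begin{equation}\label{eq:z}
\dot z_t(a)=u_t(a)\,e^{-\pi_t(a)g_t(a)}\bigl(e^{-\alpha_t\chi_0-\beta_t\chi_1}-1\bigr).
\end{equation}

Let $\mu=c\eps$, where $c$ is a small constant chosen at the end. The $\OO(\cdot)$ terms below do not depend on $c$. Call time $t$ \emph{diffuse} if $1-\pi_t(\dd)\ge\mu/K$, and \emph{concentrated} otherwise. At a diffuse time, the batch is \emph{good} if $|\hat\pi_t(a)-\pi_t(a)|\le\mu\pi_t(a)$ for all $a$. At a concentrated time, it is good if $1-\hat\pi_t(\dd)\le2\mu/K$.

Let $t^\dagger$ be the first time $t$ such that $t=T$, or $V_1^{\theta_t}<0$, or $\max_a|z_t(a)|>\xi$, or batch $t-1$ was not good. For $t<t^\dagger$, the run is admissible up to time $t$. Lemma~\ref{lem:trap} and \eqref{eq:step} then give $u_t(a)\ge\delta$ for $a\neq\dd$, $u_t(a)=\OO(1/\eps)$ for all $a$, and $\phi_{t^\dagger}=\OO(1/\eps)$.

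\emph{Batches are good.} At a diffuse time $t<t^\dagger$, we have $\mu/K\le K/(\delta Z_t)$. So $\min_a\pi_t(a)=\Omega(\mu\eps/K^2)$. By the multiplicative Chernoff bound, a batch of either kind fails to be good with probability at most $2K\exp(-\Omega(n\mu^3\eps/K^2))$. For large $C_q$, all batches before $t^\dagger$ are good with probability at least $0.999$.

\emph{Diffuse times.} For a good batch, $|\chi_i|\le2\mu\pi_t(a)$. Then \eqref{eq:z} gives $|\dot z_t(a)|\le6\mu\dot\phi_t$. These times contribute $\OO(c)$ to $z_{t^\dagger}(a)$.

\emph{Concentrated times.} For a good batch, $\hat V_1=1-\OO(\mu/K)$, and all true and estimated gradients have norm $\OO(\mu/K)$. The first term therefore attains the minimum in \eqref{eq:lb}. It follows that $\alpha_t=\bar\alpha(1+\OO(\mu/K))$ and $\beta_t=\eta\bar\alpha(1+\OO(\mu/K))$, where
\[
\bar\alpha=\Bigl(M+\frac{10M\eta}{1-\varpi_0}+\frac{8\eta\varpi_1^2}{(1-\varpi_0)^2}\Bigr)^{-1}\le1
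\]
is deterministic. By \eqref{eq:z},
\[
\dot z_t(a)=-\bar\alpha u_t(a)(\chi_0+\eta\chi_1)+\OO(\mu/K)\,\bar\alpha u_t(a)\bigl(|\chi_0|+|\chi_1|\bigr).
\]
Sum each of the two terms on the right over all concentrated $t<t^\dagger$, whether or not the batch is good. Only the last batch can fail to be good, so the sum of $\bar\alpha/Z_t$ over these times is at most $2\phi_{t^\dagger}+1=\OO(1/\eps)$. By \eqref{eq:mom}, the first sum is a stopped martingale with variance $\OO(1/(\eps^2n))$. The second sum is bounded in absolute value by a random variable of mean $\OO(c/K)$.

Apply Chebyshev's and Markov's inequalities and a union bound over $a$. With probability $1-\OO(K/(\eps^2n))-\OO(c)$, both sums are at most $\xi/3$ in absolute value for every $a$. Choose $c$ small and then $C_q$ large. With probability at least $0.99$, all batches before $t^\dagger$ are good and $\max_a|z_{t^\dagger}(a)|\le\xi$. On this event, $t^\dagger$ is $T$ or the first infeasible time. Every safe initial segment of length at most $T$ is then admissible, and \eqref{eq:gap} applies. \qed

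\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\emph{Safety.} Both values are $1$-Lipschitz in $\theta$, because $\|\nabla V_i^\theta\|\le\E_{\pi_\theta}|r_i-V_i^\theta|\le1$. The value $V_1$ is $5$-smooth. Suppose $V_1^{\theta_t}>0$ and let $v=\nabla B_\eta^{\theta_t}/(1+\lambda_t)$.

In a long step, Lemma~\ref{lem:rec} gives $\|v\|\le4h$, so $V_1^{\theta_{t+1}}\ge\sigma-4h>0$. In a short step, the identity $\lambda_t\nabla V_1=(1+\lambda_t)v-\nabla V_0$ gives $\langle\nabla V_1,v\rangle\ge\|v\|^2-\|v\|/\lambda_t$. Since $5h\le1$ and $h=\eta^2$,
\[
V_1^{\theta_{t+1}}\ge V_1^{\theta_t}+h\Bigl(\frac{\|v\|^2}2-\frac{\|v\|}{\lambda_t}\Bigr)\ge V_1^{\theta_t}-\frac h{2\lambda_t^2}=V_1^{\theta_t}-\frac{(V_1^{\theta_t})^2}2>0 .
\]

\emph{The clocks are bounded.} Suppose from now on that $\gap(\theta_t)>\eps$ for all $t\le T$. In both kinds of steps each logit moves by at most $2h$, so $0\le e_t(a)\le4h\phi_t$. Let $\pi^*$ be an optimal feasible policy, and let $\bar u_t$ and $\bar w_t$ be the averages of $u_t$ and $w_t$ over the actions. Since $\beta_tV_1^{\theta_t}=\eta\alpha_t$, we have
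\begin{equation}\label{eq:pot}
\langle\pi^*,\dot w_t\rangle\le-(\eps-\eta)\dot\tau_t,\qquad \bar w_{t+1}-\bar w_t\le(1-\eps+\eta)\dot\tau_t-\nu\dot\Lambda_t .
\end{equation}
By AM--GM, $\bar u_t\ge1$. The second inequality then gives $\nu\Lambda_t\le\tau_t+4h\phi_t$, so $\phi_t\le3\tau_t/\nu$. Since $u_t>0$, the first gives $(\eps-\eta)\tau_t\le1+4h\phi_t$. Hence $\tau_t\le2/\eps$ and $\phi_t\le\Phi:=6/(\eps\nu)$.

\emph{Contact times.} Call $k\le T$ a \emph{contact} if $k=0$ or $V_1^{\theta_k}\le\sigma$. At a contact, $\Lambda_kV_1^{\theta_k}\le\sigma\Phi$. Put $R_k=K/Z_k=\langle\pi_k,u_k\rangle$. For any feasible policy $y$, averaging \eqref{eq:aff} over $a\sim y$ and $a'\sim\pi_k$ gives
\[
\langle y,w_k\rangle\le R_k-\tau_k(V_0^y-V_0^{\theta_k})+\sigma\Phi .
\]
Apply this to $\pi^*$ and to the uniform policy, and continue with \eqref{eq:pot}. For $k\le t\le T$, we obtain
\[
0<\langle\pi^*,u_t\rangle\le R_k-\eps\tau_t+E,\qquad1\le\bar u_t\le R_k+(1-\eps)\tau_t+E,
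\]
where $E=(\sigma+\eta+4h)\Phi\le\eps/(K+1)$. Thus $\tau_t$ and $\bar u_t$ are both at most $(R_k+E)/\eps$. In particular, $R_k\ge\eps-E\ge KE$. Therefore
\begin{equation}\label{eq:contact}
Z_k\le\frac{K+1}\eps,\qquad\max\{\tau_t,\bar u_t\}\le\Bigl(1+\frac1K\Bigr)\frac{R_k}\eps .
\end{equation}
By AM--GM, for any two distinct actions $a,a'$,
\begin{equation}\label{eq:prod}
\prod_{b\notin\{a,a'\}}u_t(b)\le\Bigl(\frac{K\bar u_t}{K-2}\Bigr)^{K-2}\le e^3(R_k/\eps)^{K-2}.
\end{equation}

\emph{Counting long steps.} Let $a^+$ maximize $r_0$, and let $\underline R_t$ be the minimum of $R_k$ over the contacts $k\le t$. If $j$ is not a contact, then $\lambda_j\le\sigma$ and $g_j(a^+)\ge\alpha_j(\eps-2\sigma)\ge0$. So $u(a^+)$ does not increase in step $j$. If $k$ is the last contact with $k\le t$, this gives
\[
u_t(a^+)\le2u_k(a^+)=2\prod_{a\ne a^+}e^{\theta_k(a)}\le2\Bigl(\frac{Z_k}{K-1}\Bigr)^{K-1}\le2e\,\underline R_t^{-(K-1)} .
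\]
In a long step, the most likely action $a$ is not $a^+$, since otherwise the gap would be at most $h$. Applying \eqref{eq:prod} at the contact that attains $\underline R_t$, we get
\[
Z_t\le\frac2{u_t(a)}=2u_t(a^+)\prod_{b\notin\{a,a^+\}}u_t(b)\le\frac{4e^4\eps^{-(K-2)}}{\underline R_t}\le\frac{4e^4\eps^{-(K-2)}}{\underline R_T}.
\]
A long step raises $\tau$ by at least $1/(2Z_t)$, and $\tau_T\le2\underline R_T/\eps$ by \eqref{eq:contact}. So there are at most $16e^4\eps^{-(K-1)}<874\,\eps^{-(K-1)}$ long steps.

\emph{Counting short steps.} If $\max_a\pi_t(a)<1-h$, the two most likely actions $a,a'$ have probabilities at least $1/K$ and $h/K$. By \eqref{eq:prod} with $k=0$,
\[
Z_t^2h/K^2\le1/(u_t(a)u_t(a'))\le e^3\eps^{-(K-2)} .
\]
Any other short step starts at a contact, where \eqref{eq:contact} applies. In both cases $Z_t\le5Kh^{-1/2}\eps^{1-K/2}$. A short step raises $\phi$ by $h/Z_t$. The number of short steps is therefore at most
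\[
5K\Phi h^{-3/2}\eps^{1-K/2}=\OO\bigl((K/\nu)^7\eps^{-K/2-12}\bigr).
\]
Adding the two counts bounds $T$. \qed

\subsection{Proof of Theorem~\ref{thm:chain}}\label{app:chain}
\subsubsection{A state that amplifies delays}
In this appendix, write $K=2N+1$. A \emph{relay} with parameter $p\le10^{-3}$ is a state with $N$ \emph{go} actions, $N$ \emph{stop} actions and one \emph{hedge} action, whose update \eqref{eq:local} is
\[
g_t=\omega_t\bigl(q_t-\langle\pi_t,q_t\rangle\bigr),\qquad q_t(\text{go})=X_t,\quad q_t(\text{stop})=0,\quad q_t(\text{hedge})=pX_t+25p^2 .
\]
The weights $\omega_t\in[0,1]$ and the signals $X_t\in[-1,1]$ are arbitrary. Actions of the same type keep equal logits. We mark go, stop and hedge by the superscripts $+$, $-$ and $\circ$, and write $P^+,P^-,P^\circ$ for the total masses of the three types.

The clock of a relay is $\phi_t=\sum_{j<t}\omega_j/Z_j$. Since $\max q_t-\min q_t\le1$, we have $|c_t(a)|\le\dot\phi_t$, and \eqref{eq:step} gives $u_t(a)\le1+2\phi_t$. Also $P_t^+\le1/(2u_t^+)$. We call the relay \emph{closed} at time $t$ if $P_t^+\le p$.

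\begin{lemma}\label{lem:relay}
Suppose that a time $t_1$ satisfies
\[
\sum_{t<t_1}\omega_t(X_t+50p)_+\le\frac K{50},\qquad W:=\frac1K\sum_{t<t_1}\omega_t\ge p^{-20}.
\]
Then, whatever the later signals are, the relay is closed at every $t\ge t_1$ with $\sum_{t_1\le j<t}\omega_j\le W^{N/5}$.
\end{lemma}
\begin{proof}
Write $X_t=y_t-m_t$, where $y_t=(X_t+50p)_+$ and $m_t\ge50p$. Since $Z_t\ge K$, we have $\sum_{t<t_1}y_t\dot\phi_t\le1/50$. By the \emph{advantage} of $a$ we mean $q_t(a)-\langle\pi_t,q_t\rangle$.

\emph{Step 1: the go actions fade.} Their advantage is $X_t(1-P_t^+-pP_t^\circ)-25p^2P_t^\circ$. If $u_t^+\ge0.98$, the coefficient of $X_t$ lies in $[0.4,1]$, so the advantage is at most $y_t-20p$. By \eqref{eq:step} and induction,
\begin{equation}\label{eq:fade}
u_t^+\ge0.98+20p\phi_t\qquad\text{for }t\le t_1.
\end{equation}

\emph{Step 2: $u_t^\circ\ge p/10$ for $t\le t_1$.} On the set $u\ge1/Z_t$, $|c|\le1/Z_t$, we have $\partial_uG\in[0,1]$ and $\partial_cG\in[-e,0]$. Also $q_t(\text{hedge})\le py_t-pm_t/2$. Hence
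\[
u_{t+1}^--u_{t+1}^\circ\le(u_t^--u_t^\circ)_++e\,(c_t^\circ-c_t^-)_+\le(u_t^--u_t^\circ)_++e\,py_t\dot\phi_t ,
\]
and so $u_t^-\le u_t^\circ+p/10$ for $t\le t_1$. The advantage of the hedge is
\begin{equation}\label{eq:hedge}
P_t^-(pX_t+25p^2)+P_t^+\bigl(25p^2-(1-p)X_t\bigr)\le py_t+m_t\bigl(P_t^+-\tfrac p2P_t^-\bigr).
\end{equation}
If $u_t^\circ\le p/4$, then $P_t^+/P_t^-=u_t^-/u_t^+\le p/2$, and this advantage is at most $py_t$. One step changes $u^\circ$ by a factor less than $2$. So $u^\circ$ enters $(0,p/4]$ at a value of at least $p/8$, and loses at most $p/50$ while it stays there.

\emph{Step 3: the clock has advanced.} The identity $(u_t^+u_t^-)^Nu_t^\circ=1$ gives $1/u_t^\pm\le(1+2\phi_t)^2$. Put $\phi=\phi_{t_1}$. By Step 2, $Z_t\le(10K/p)(1+2\phi)^2$ for $t\le t_1$. Since $KW=\sum_{t<t_1}Z_t\dot\phi_t$, we get $W\le(10/p)\phi(1+2\phi)^2$. This forces $\phi\ge1$, and then $W\le\phi^3/p^2$. As $p^2\ge W^{-1/10}$,
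\[
\phi\ge W^{3/10}\ge p^{-6},\qquad p^2\phi\ge W^{1/5}.
\]

\emph{Step 4: a quantity that no signal can reduce.} Let $I_t=pu_t^++(1-p)u_t^--u_t^\circ$. The signal cancels in $c_t^\circ-pc_t^+-(1-p)c_t^-=25p^2\dot\phi_t$. If $u_t^+\ge1/p$, then $P_t^+\le p/2$, and the left side of \eqref{eq:hedge} is at most $2p$ in absolute value. Lemma~\ref{lem:rec} then gives $\dot e_t^\circ\le4p^2\dot\phi_t$. Thus, at any time,
\begin{equation}\label{eq:inv}
u_t^+\ge1/p\quad\Longrightarrow\quad\dot I_t\ge20p^2\dot\phi_t .
\end{equation}
Let $t'\le t_1$ be the first time with $\phi_{t'}\ge p^{-2}$. Then $\phi_{t'}\le p^{-2}+1$ and $I_{t'}\ge-u_{t'}^\circ\ge-3-2p^{-2}$. By \eqref{eq:fade}, $u_t^+\ge20/p$ for $t'\le t\le t_1$. Therefore
\[
I_{t_1}\ge20p^2(\phi-p^{-2}-1)-3-2p^{-2}\ge p^2\phi+2\ge W^{1/5}+2 .
\]

\emph{Step 5: reopening is slow.} Let $t_2>t_1$ be the first time with $u_{t_2}^+<1/p$, if there is one. On $[t_1,t_2)$ the relay is closed, and $I_t\ge I_{t_1}$ by \eqref{eq:inv}. If $u_t^+\in[1/p,2/p]$ at such a time, then $u_t^-\ge I_t-2\ge W^{1/5}$. Hence $Z_t\ge(u_t^+u_t^-)^N\ge W^{N/5}$.

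Each step lowers $u^+$ by at most $\omega_t/Z_t\le1$. The steps in $[t_1,t_2)$ that start in $[1/p,2/p]$ must therefore lower it by at least $1/p-1>1$ in total. So $\sum_{t_1\le j<t_2}\omega_j>W^{N/5}$.
\end{proof}

\subsubsection{The CMDP}
Let $\kappa$ and $\nu_s$ be the constants of the bandit $\mathcal B(\frac1{100},\frac12)$. Set
\[
p_0=10^{-3},\qquad\mu_1=\nu_s/10,\qquad J=\lceil16p_0^{-20}/\mu_1\rceil,\qquad\mu_0=1/(400J).
\]
For $k\ge1$, set $\vartheta_k=18^{-k}\mu_0$, $p_k=\vartheta_k/100$ and $o_k=\gamma o_{k-1}+\vartheta_k$, with $o_0=0$. For $k\ge0$, set $b_k=25p_k^2$.

The CMDP consists of $J$ copies of $\mathcal B(\frac1{100},\frac12)$ and of chain states $0,\dots,H$. Each chain state has $N$ go actions, $N$ stop actions and one hedge.
\begin{itemize}
\item At state $0$, every action terminates. The rewards of (go, stop, hedge) are $\mu_0(1,0,p_0+b_0)$, and the utilities are $\mu_1(-1,0,-p_0+b_0)$.
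\item At state $k\ge1$, reward and utility coincide. Go pays $0$ and moves to $k-1$. Stop pays $o_k$ and terminates. The hedge pays $(1-p_k)o_k+b_k$, moves to $k-1$ with probability $p_k$, and otherwise terminates.
\end{itemize}
The initial distribution puts mass $1/(2J)$ on each copy and $1/(4(k+1)(k+2))$ on each chain state $k<H$. The remaining mass, at least $1/4$, is on state $H$. No decision state is visited twice, so $\rho(s)\le d^\theta(s)\le1$.

For a given policy, let $v_i^k=V_i(k)-o_k$, where $V_i(k)$ is the value from state $k$. At a state $k\ge1$, the action values minus $o_k$ are
\begin{equation}\label{eq:signal}
(X_i^k,\ 0,\ p_kX_i^k+b_k),\qquad\text{where }X_i^k=\gamma v_i^{k-1}-\vartheta_k .
\end{equation}
By induction on $k$, all $X_i^k$ and $v_i^k$ lie in $[-\mu_1-\mu_0,\mu_0]$. Hence $|V_1(k)|\le\nu_s/2$. Under a multiplier method, the copies keep identical parameters. Writing $V_1^{\mathcal B}$ for their common utility value, we get
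\begin{equation}\label{eq:split}
|V_1^\theta-\tfrac12V_1^{\mathcal B}|\le\nu_s/4 .
\end{equation}
So the margin is at least $\nu_s/4$. An unconstrained optimal policy plays $\star$ in the copies and is therefore feasible. Consequently, $\gap(\theta)$ is the $\rho$-average of the nonnegative gaps of the individual states.

By \eqref{eq:pg} and \eqref{eq:signal}, each chain state $k$ is a relay with parameter $p_k$. Its weights and signals are
\begin{align*}
k=0:&\qquad\omega_t=d^{\theta_t}(0)(\alpha_t\mu_0+\beta_t\mu_1),&&X_t=\frac{\alpha_t\mu_0-\beta_t\mu_1}{\alpha_t\mu_0+\beta_t\mu_1},\\
k\ge1:&\qquad\omega_t=d^{\theta_t}(k)h_t,&&X_t=\frac{\alpha_tX_0^k+\beta_tX_1^k}{h_t}.
\end{align*}
We discard steps with $h_t=0$. In both cases,
\begin{equation}\label{eq:early}
\omega_t\le h_t,\qquad\omega_t(X_t+50p_k)_+\le2\mu_0h_t .
\end{equation}

\begin{lemma}\label{lem:off}
If state $j$ is closed, then $X_i^k\le-50p_k$ for $i=0,1$ and all $k>j$. Moreover, $v_0^H\le\vartheta_{H+1}/2$.
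\end{lemma}
\begin{proof}
If $v_i^{k-1}\le\vartheta_k/2$, then \eqref{eq:signal} gives $X_i^k\le-\vartheta_k/2=-50p_k$, and hence $v_i^k\le0$. The condition therefore propagates up the chain. For the utility, $v_1^0\le0$ always holds. For the reward, closedness gives $v_0^0\le3p_0\mu_0\le\vartheta_1/2$ if $j=0$. It gives $v_0^j\le2p_j\mu_0+b_j\le p_j\le\vartheta_{j+1}/2$ if $j\ge1$.
\end{proof}

\subsubsection{Safe methods are slow}
Assume safety up to time $T$, consider only times $t\le T$, and let $\Sigma_t=\sum_{j<t}h_j\le t$. Each copy follows a multiplier method with multipliers $(\alpha_t,\beta_t)/(2J)$. By \eqref{eq:split}, this run is admissible.

Let $t_0$ be the first time at which the clock $\phi$ of the copies reaches $\frac12$, or $\infty$ if there is none. For $t\le t_0$, Lemma~\ref{lem:force} gives $u_t(a)\ge\frac13$ in the copies. Thus $K\le Z_t\le3K$ there, and $\gap(\theta_t)\ge\frac14(1-3/K)\ge\frac15$. We may therefore assume that $t_0$ is finite. The same lemma gives $\Lambda_{t_0}\ge0.49$, so
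\[
\sum_{t<t_0}\beta_t\ge JK/2,\qquad\Sigma_{t_0}\le4JK .
\]
By \eqref{eq:early}, every chain state $k$ satisfies
\begin{equation}\label{eq:hyp}
\sum_{t<t_0}\omega_t(X_t+50p_k)_+\le8\mu_0JK=K/50 .
\end{equation}

Let $L_k=\exp(K(N/10)^k)$. We show by induction on $k$ that, at every $t\ge t_0$ with $\Sigma_t\le L_k$, one of the states $0,\dots,k$ is closed.

For $k=0$, apply Lemma~\ref{lem:relay} with $t_1=t_0$. Since $\rho(0)=\frac18$, we have $W\ge\mu_1J/16\ge p_0^{-20}$, and so $W^{N/5}\ge L_0$.

For $k\ge1$, it suffices to treat times $t$ with $L_{k-1}<\Sigma_t\le L_k$. Let $t_1\le t$ be the first time with $\Sigma_{t_1}>L_{k-1}$. For large $K$ we have $L_{k-1}>4JK$, so $t_1>t_0$. By the induction hypothesis and Lemma~\ref{lem:off}, state $k$ receives signals $X_j\le-50p_k$ for $t_0\le j<t_1$. Together with \eqref{eq:hyp}, this is the first hypothesis of Lemma~\ref{lem:relay}. For the second,
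\[
W\ge\rho(k)L_{k-1}/K\ge L_{k-1}^{1/2}\ge p_k^{-20}.
\]
The last two inequalities hold for all $k$ once $K$ exceeds an absolute constant. Indeed, $\ln L_{k-1}\ge2^{k-1}K$, while $\ln(K/\rho(k))$ and $\ln(1/p_k)$ are $\OO(k+\ln K)$. Since $W^{N/5}\ge L_{k-1}^{N/10}=L_k$, state $k$ is closed at time $t$. This completes the induction.

For $K\ge21$, we have $L_H\ge\exp((K/21)^{H+1})\ge T$. Lemma~\ref{lem:off} then gives $v_0^H\le\gamma^H\mu_0/36$ for $t_0\le t\le T$. The policy that always goes has
\[
v_0^H=\gamma^H\mu_0-\sum_{k=1}^H\gamma^{H-k}\vartheta_k\ge\tfrac78\gamma^H\mu_0 .
\]
Since $\rho(H)\ge\frac14$, we conclude that $\gap(\theta_t)\ge\gamma^H\mu_0/5$. This proves part 1.

\subsubsection{Unconstrained PG is fast}
Let $a^*(s)$ be $\star$ in the copies and a go action in the chain. Suppose that $a^*(s)$ is a most likely action at every state. Then $P^+\ge\frac13$ throughout the chain. With $X_0^0:=\mu_0$, induction on $k$ gives $X_0^k\ge X_0^{k-1}/6-\vartheta_k$ and
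\[
X_0^k\ge6^{-k}\mu_0\Bigl(1-\sum_{j=1}^k3^{-j}\Bigr)\ge\vartheta_k\qquad(k\ge1).
\]
Hence $a^*(s)$ also has the largest action value at every state. Applied to the deterministic policy $a^*$, this shows that $a^*$ is optimal. Applied to an iterate, it shows by \eqref{eq:pg} that $a^*(s)$ receives the largest logit increment. The property holds at $\theta_0$, so it holds at all times, and $\pi_t(a^*(s)|s)\ge1/K$.

The rest follows the argument of \cite{mei}. Let $\rho_{\min}=\Omega(H^{-2})$ be the least initial mass of a decision state. The performance difference lemma \cite{agarwal} expresses the gap as $\sum_sd^{a^*}(s)A_0^{\theta_t}(s,a^*(s))$. Each advantage here is nonnegative and $d^{a^*}(s)\le1$, so \eqref{eq:pg} gives
\[
\gap(\theta_t)\le\frac{K\sqrt{|\mathcal S|}}{\rho_{\min}}\,\|\nabla V_0^{\theta_t}\| .
\]
By smoothness,
\[
\gap(\theta_{t+1})\le\gap(\theta_t)-\frac{(1-\gamma)^3\rho_{\min}^2}{16K^2|\mathcal S|}\gap(\theta_t)^2 .
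\]
Therefore $\gap(\theta_t)=\OO(K^2H^5/((1-\gamma)^3t))$. Finally, if $\gap(\theta_t)\le\frac1{10}$, the gap in each copy is at most $\frac15$. Then \eqref{eq:feas} and \eqref{eq:split} give $V_1^{\theta_t}\ge(\kappa-\nu_s)/4>0$. This proves part 2. \qed

\end{document}
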